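# Sharp roundoff error bounds for the double exponential formula-based method for the matrix sign function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyashita, Kudo and Yamamoto showed that the double exponential formula computes the sign of $A=X\Lambda X^{-1}$ with a roundoff error of order at most $u\,\kappa_2(X)^4\kappa_2(\Lambda)^3$. Here the order of $A$ and the angle between its spectrum and the imaginary axis are held fixed. We lower this bound to $u\,\kappa_2(X)^4\kappa_2(\Lambda)^2$, and give a further bound that does not need diagonalizability. Explicit matrices attain both exponents under rounding to nearest with left-to-right inner products. We then treat a partial fraction variant, whose bound $u\,\kappa_2(X)^3\kappa_2(\Lambda)$ matches the worst-case sensitivity of the problem. This variant is forward stable for real Hamiltonian matrices, diagonalizable or not. The upper bounds assume that the linear solves are backward stable, that $u$ is small relative to the conditioning of the shifted matrices, and that the quadrature rule is bounded on the spectrum. They also depend on the depth of the final summation.

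## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ have eigenvalues $\lambda_j=\mu_j+\mathrm i\nu_j$ with all $\mu_j\ne0$. The *matrix sign function* $\operatorname{sign}(A)$ acts as $I$ on the invariant subspace of the eigenvalues with $\mu_j>0$, and as $-I$ on that of the eigenvalues with $\mu_j<0$ [1]. It is used to split spectra and, with $A$ Hamiltonian, to solve Lyapunov and algebraic Riccati equations. Nakaya and Tanaka [2] compute it by applying the double exponential (DE) formula [3] to
$$\operatorname{sign}(A)=\frac2\pi\int_0^\infty(t^2I+A^2)^{-1}A\,dt.\tag{1}$$
We call this the *DE-based method*.

Its roundoff error was studied by Miyashita, Kudo and Yamamoto [4] for $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal. Put
$$\kappa=\kappa_2(X),\quad\theta=\min_j\frac{|\mu_j|}{|\lambda_j|},\quad s_1=\sum_j\frac1{|\mu_j|},\quad s_3=\sum_j\frac1{|\lambda_j|^2|\mu_j|}.$$
Let $u$ be the unit roundoff, $\gamma_m=mu/(1-mu)$, and $\hat\rho_n$ the growth factor of Gaussian elimination. After replacing the quadrature sum by an integral, they bound the dominant part of the error by
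$$\bigl(\gamma_n\kappa^4+3n^2\gamma_{3n}\hat\rho_n\kappa^3\bigr)\Bigl(\frac{4\sqrt2}\pi+\|\Lambda\|_F^3s_3\Bigr).\tag{2}$$
For fixed $n$, this is $O(u\kappa^4\kappa_2(\Lambda)^3/\theta)$. Their experiments show only quadratic growth in $\kappa_2(\Lambda)$. They also predict that partial fractions would reduce $\kappa^4$ to $\kappa^3$, and leave this for later work.

The sensitivity of the sign function and the stability of Newton's iteration are studied in [5–7]. More recently, Colbrook [8] obtained an error bound for Newton's iteration on diagonalizable matrices that is polynomial in the conditioning, with a factor $\kappa^5$. His aim was logarithmic precision rather than optimal exponents. Partial fractions have long been used to evaluate the sign function in parallel [9], and Wang and Liu [10] analyze a sum of resolvents for (1) in exact arithmetic. Güttel and Shao [11] bound the roundoff error of partial fractions through residuals, for the exponential of a semidefinite matrix.

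In this paper, we settle the dependence of the roundoff error on $\kappa$, $\kappa_2(\Lambda)$ and $\theta$. The upper bounds below assume backward stable solves, a quadrature rule that is bounded on the spectrum, and the smallness condition (10) or (18). In this summary we suppress the dependence on $n$ and on the summation depth.

- The error of the DE-based method is $O(u\kappa^4\kappa_2(\Lambda)^2/\theta)$. A bound in terms of the resolvent holds without diagonalizability (Theorem 1).
- For a sufficiently fine rule, this order is attained by actual rounding to nearest, when inner products are accumulated from left to right (Theorem 2).
- A partial fraction variant has error $O(u\kappa^3\kappa_2(\Lambda)/\theta)$ (Theorem 3). This proves the prediction of [4] and removes one more power of $\kappa_2(\Lambda)$. The order equals the worst-case first-order effect of a normwise relative perturbation of size $u$ in $A$ (Corollary 4).
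- For each Hamiltonian matrix satisfying (18), the relative roundoff error of the variant is $O(u)$ times the condition number of that matrix's sign (Theorem 3). The original method does not have this property (Corollary 4).

All bounds concern the finite sum that is actually computed. This is possible because the weighted sums in the analysis can be expressed through the values of the quadrature rule at the eigenvalues.

Section 2 describes the method, and Section 3 gives the upper and lower bounds for it. Section 4 treats the partial fraction variant. Section 5 relates the results to the experiments in [4], and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. DE-based method for the matrix sign function

Let $\phi(x)=\exp(\frac\pi2\sinh x)$. For a step size $h$ and $M$ consecutive integers $k$, the nodes and weights are $t_k=\phi(kh)$ and $w_k=\frac2\pi h\phi'(kh)$. The method evaluates
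$$r(A)=\sum_kw_kY_k,\qquad B_k=t_k^2I+A^2,\qquad Y_k=B_k^{-1}A,$$
where $r(z)=\sum_kw_kz/(t_k^2+z^2)$. If $\hat S$ is the computed result, the roundoff error is $E=\hat S-r(A)$. The quadrature error $r(A)-\operatorname{sign}(A)$ is treated in [2] and is not our subject.

We use only the positivity of $t_k$ and $w_k$, together with the number
$$\tau=\max_j|r(\lambda_j)|.$$
Note that $\tau\le2$ as soon as the scalar quadrature error is at most 1 at every eigenvalue.

Let $R(t)=(A+\mathrm itI)^{-1}$ and $R_k=R(t_k)$, and define
$$\Omega=\frac1\pi\int_{-\infty}^\infty\|R(t)\|_F^2\,dt,\qquad\Omega_h=\sum_kw_k\|R_k\|_F^2.$$
Up to normalization, $\Omega$ is the trace of the matrix in Godunov's spectral dichotomy criterion [12]. Since $A$ is real, we have $R(-t)=\overline{R(t)}$ and $R_k=Y_k-\mathrm it_kB_k^{-1}$. Hence
$$\|R_k\|_F^2=\|Y_k\|_F^2+t_k^2\|B_k^{-1}\|_F^2.\tag{3}$$
Lemmas 1 and 2 give
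$$\Omega_h\le n\tau\Omega\ \text{ for every }A,\qquad\Omega_h\le\tau\kappa^2s_1\ \text{ for diagonalizable }A.\tag{4}$$

## 3. Roundoff error analysis

We use the standard model of floating-point arithmetic [13], without overflow or underflow. The entries of $A$ are floating-point numbers, and computed quantities carry a hat. The scalars $t_k$, $t_k^2$, $w_k$ and $w_k/t_k$ are assumed to be tabulated with relative error at most $u$. For diagonalizable $A$, the matrix $X$ may be complex, and we write $\ell=\min_j|\lambda_j|$.

### 3.1 Sources of roundoff errors

As in [4], we separate the errors at the nodes from those in the summation. Suppose that each term of the weighted sum undergoes at most $m$ roundings, including that of its weight, with $mu<1$. One may take $m=M+1$ for recursive summation and $m=\lceil\log_2M\rceil+2$ for pairwise summation. Then
$$\Bigl\|\hat S-\sum_kw_k\hat Y_k\Bigr\|_F\le\gamma_m\sum_kw_k\|\hat Y_k\|_F,$$
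and therefore
$$\|E\|_F\le(1+\gamma_m)\mathcal E_1+\mathcal E_2,\tag{5}$$
where
$$\mathcal E_1=\sum_kw_k\|\hat Y_k-Y_k\|_F,\qquad\mathcal E_2=\gamma_m\sum_kw_k\|Y_k\|_F.$$

### 3.2 Evaluation of the error at one node

Let $\hat C=A^2+\Delta$ be the computed square, so that $\|\Delta\|_2\le\gamma_n\|A\|_F^2$. We describe the linear solver by a number $\eta$ such that, for all $k$,
$$\|(t_k^2I+\hat C)\hat Y_k-A\|_F\le\eta\,(t_k^2+\|\hat C\|_2)\|\hat Y_k\|_F.\tag{6}$$
Such an $\eta$ can be obtained a posteriori from the residuals.

It can also be bounded a priori. The stored coefficient matrix $\tilde B_k$ differs from $t_k^2I+\hat C$ by a diagonal matrix of norm at most $\gamma_2(t_k^2+\|\hat C\|_2)$. If Gaussian elimination with partial pivoting (GEPP) produces a permutation $P$ and factors $\hat L,\hat U$, then each computed column solves a system with coefficient matrix $\tilde B_k+\Delta B$, where
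$$|\Delta B|\le\gamma_{3n}P^{\top}|\hat L||\hat U|\tag{7}$$
[13, Theorem 9.4]. As in [4], the estimates $\|\hat L\|_F\le n$ and $\|\hat U\|_F\le n\hat\rho_n\|\tilde B_k\|_2$ show that (6) holds with
$$\eta=\gamma_2+(1+\gamma_2)n^2\gamma_{3n}\hat\rho_n,$$
where $\hat\rho_n$ is the largest growth factor over the nodes.

We use the following elementary fact. Suppose that $BZ=G$, $\|B\hat Z-G\|_F\le\delta\|\hat Z\|_F$ and $\delta\|B^{-1}\|_2\le1/2$. Then $\|\hat Z-Z\|_F\le\frac12\|\hat Z\|_F$, so $\|\hat Z\|_F\le2\|Z\|_F$ and
$$\|\hat Z-Z\|_F\le2\delta\|B^{-1}\|_2\|Z\|_F.\tag{8}$$

Now put
$$\xi=\|\Delta\|_2+\eta\|\hat C\|_2\le(1+\eta)\gamma_n\|A\|_F^2+\eta\|A^2\|_2.\tag{9}$$
By (6), $\|B_k\hat Y_k-A\|_F\le(\xi+\eta t_k^2)\|\hat Y_k\|_F$. We assume that
$$(\xi+\eta t_k^2)\|B_k^{-1}\|_2\le\tfrac12\quad\text{for all }k,\tag{10}$$
which is the counterpart of the smallness assumption in [4]. For diagonalizable $A$, Lemma 1 gives $\|B_k^{-1}\|_2\le\kappa/\{\theta(t_k^2+\ell^2)\}$, so that $2\kappa\max(\xi/\ell^2,\eta)\le\theta$ is sufficient. From (8),
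$$\|\hat Y_k-Y_k\|_F\le2(\xi+\eta t_k^2)\|B_k^{-1}\|_2\|Y_k\|_F.\tag{11}$$

### 3.3 Evaluation of $\mathcal E_1$

By (3), $\|Y_k\|_F\le\|R_k\|_F$ and
$$t_k^2\|B_k^{-1}\|_2\|Y_k\|_F\le\|A\|_2\,t_k^2\|B_k^{-1}\|_F^2\le\|A\|_2\|R_k\|_F^2.$$
We sum (11) with the weights $w_k$ and apply the Cauchy–Schwarz inequality to the term containing $\xi$. This gives
$$\mathcal E_1\le2\xi\sqrt{\Psi\,\Omega_h}+2\eta\|A\|_2\Omega_h,\qquad\Psi=\sum_kw_k\|B_k^{-1}\|_2^2.\tag{12}$$

For arbitrary $A$, the identity $B_k^{-1}=A^{-1}Y_k$ gives $\Psi\le\|A^{-1}\|_2^2\Omega_h$. By (4),
$$\mathcal E_1\le2n\tau\bigl(\xi\|A^{-1}\|_2+\eta\|A\|_2\bigr)\Omega.\tag{13}$$

Next, let $A$ be diagonalizable. Since $1\le(t_k^2+|\lambda_j|^2)/|\lambda_j|^2$, Lemma 1 gives
$$\Psi\le\kappa^2\sum_j\sum_k\frac{w_k}{|t_k^2+\lambda_j^2|^2}\le\tau\kappa^2s_3.$$
Thus $\mathcal E_1\le2\tau\kappa^2(\xi\sqrt{s_1s_3}+\eta\|A\|_2s_1)$. We now insert (9) and the inequalities
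$$\|A\|_F\le\kappa\|\Lambda\|_F,\quad\|A\|_2\le\kappa\|\Lambda\|_2,\quad\|A^2\|_2\le\kappa\|\Lambda\|_2^2,\quad s_1\le\|\Lambda\|_2\sqrt{s_1s_3}.$$
The result is
$$\mathcal E_1\le2\tau\Bigl\{(1+\eta)\gamma_n\kappa^4\|\Lambda\|_F^2+2\eta\kappa^3\|\Lambda\|_2^2\Bigr\}\sqrt{s_1s_3}.\tag{14}$$

Finally, suppose in addition that the eigenvalues are real. Then
$$\|B_k^{-1}\|_2\le\frac\kappa{t_k^2+\ell^2},\qquad(\xi+\eta t_k^2)\|Y_k\|_F\le\kappa\sqrt n\Bigl(\frac\xi\ell+\eta\|\Lambda\|_2\Bigr).$$
Since $r$ is odd, $\sum_kw_k/(t_k^2+\ell^2)=r(\ell)/\ell\le\tau/\ell$. Hence (11) gives
$$\mathcal E_1\le2\tau\sqrt n\,\kappa^2\bigl(\xi/\ell^2+\eta\,\kappa_2(\Lambda)\bigr).\tag{15}$$

### 3.4 Evaluation of $\mathcal E_2$

From $Y_k=AR_k\overline{R_k}$, we obtain
$$\mathcal E_2\le\gamma_m\|A\|_2\Omega_h.\tag{16}$$
For diagonalizable $A$,
$$\|Y_k\|_F\le\kappa\sum_j\frac{|\lambda_j|}{|t_k^2+\lambda_j^2|}\le\kappa\sum_j|\lambda_j|\frac{t_k^2+|\lambda_j|^2}{|t_k^2+\lambda_j^2|^2},$$
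so Lemma 1 gives $\mathcal E_2\le\gamma_mn\tau\kappa/\theta$. For the limiting integral, [4] obtains a logarithm of $1/\theta$ in place of $1/\theta$. We do not improve that estimate of the summation error.

### 3.5 Total roundoff error

We have proved the following.

**Theorem 1.** *Assume (6) and (10). Then $\|E\|_F\le(1+\gamma_m)\mathcal E_1+\mathcal E_2$, with the following bounds.*

*(a) For every $A$, (13) holds and $\mathcal E_2\le\gamma_mn\tau\|A\|_2\Omega$.*

*(b) If $A$ is diagonalizable, (14) holds and $\mathcal E_2\le\gamma_mn\tau\kappa/\theta$.*

*(c) If $A$ is diagonalizable with real eigenvalues, (15) also holds.*

Since $\sqrt{s_1s_3}\le n/(\theta\ell^2)$, part (b) shows that, for fixed $n$, $\tau\le2$, $\eta=O(u)$ and $mu\le1/2$,
$$\|E\|_F=O\Bigl(\frac{u\,\kappa^4\kappa_2(\Lambda)^2}\theta+\frac{mu\,\kappa}\theta\Bigr).\tag{17}$$

Apart from a factor of about $2\tau$, the bound (14) is at most (2) multiplied by $\sqrt{s_1/s_3}/\|\Lambda\|_F\le1$. The dependence on the dimension improves as well. When $\kappa$, $\kappa_2(\Lambda)$, $1/\theta$, $\tau$ and $\hat\rho_n$ are bounded, (2) is of order $n^{11/2}u$, whereas (14) and (15) are of order $n^4u$ and $n^{7/2}u$.

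### 3.6 Sharpness of the bound

We now construct matrices whose actual error has the size of the first term of (17). In this subsection, the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

Let $K\ge1$, $c\ge2$ and $1/\vartheta\ge1$ be powers of two. Put $\lambda=1$ if $\vartheta=1$, and $\lambda=\vartheta+\mathrm i$ otherwise. With $\varepsilon=3u/4$, let
$$p=(3,1)^\top,\quad q=(1,-3)^\top,\quad e=(1,1,1,1)^\top,\quad f=(\varepsilon,1,-1,-\varepsilon)^\top.$$
Then $p^\top q=e^\top f=0$. Define a matrix of order 10, with diagonal blocks of orders $1,2,4,2,1$, by
$$T=\begin{pmatrix}\lambda&Kc\,p^\top&&&\\&cI_2&Kc\,qe^\top&&\\&&-cI_4&Kc\,fp^\top&\\&&&cI_2&Kc\,q\\&&&&-\bar\lambda\end{pmatrix}.$$
Let $A\in\mathbb R^{20\times20}$ be obtained from $T$ by replacing each entry $x+\mathrm iy$ with the *cell* $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. Then $A$ is unitarily similar to $T\oplus\overline T$. Its spectrum is real when $\vartheta=1$, and in all cases $\kappa_2(\Lambda)\asymp c$ and $\theta\asymp\vartheta$.

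To estimate $\kappa$, choose orthonormal bases along $p,q$ in the second and fourth blocks, and along $e,f$ and their orthogonal complement in the third. After a permutation, $T$ becomes the direct sum of $-cI_2$ and four triangular $2\times2$ matrices. Each of these has an off-diagonal entry of size $O(Kc)$ and eigenvalues at distance at least $c/2$. It therefore has an eigenvector matrix $\left(\begin{smallmatrix}1&O(1)\\0&1/K\end{smallmatrix}\right)$, and so $X$ can be chosen with $\kappa=O(K)$. Conversely, every choice satisfies $\kappa\ge\|A\|_2/\|\Lambda\|_2\ge K$.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let the arithmetic be binary with rounding to nearest, let the entries of $A^2$ be accumulated from left to right, and let the systems be solved by GEPP. Suppose that*
$$\frac u\vartheta+mu\le\epsilon_0,\qquad\sum_{k:\ |t_k-1|\le\vartheta}w_k\ge\vartheta.$$
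*Then the matrix $A$ above is exactly representable, and both $\|E\|_F$ and $\|\hat S-\operatorname{sign}(A)\|_F$ are at least*
$$\frac{uK^4c^2}{10\,\vartheta}.$$

The sum of weights in the hypothesis tends to $4\vartheta/\pi$ as the rule is refined and the truncation points recede. The condition on the weights therefore holds for all sufficiently fine rules.

*Proof.* We identify cells with complex numbers and follow the last column of $T$, which is column 19 of $A$. Block indices refer to the partition of $T$. For small $\epsilon_0$, the entries of $A$ and the products of two entries that occur in $A^2$ are exactly representable.

*The computed square.* The blocks $(1,3)$, $(2,3)$, $(3,4)$ and $(3,5)$ of $T^2$ vanish. Each of their entries is a sum of two opposite products, so these blocks are computed as zero.

The block $(2,4)$ also vanishes in exact arithmetic. Up to the factor $K^2c^2$, its entries are computed as
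$$g(x)=fl\bigl(((x\varepsilon+x)-x)-x\varepsilon\bigr),$$
where $x$ runs through the entries of $qp^\top=\left(\begin{smallmatrix}3&1\\-9&-3\end{smallmatrix}\right)$. The spacing of the floating-point numbers just above $1$, $3$ and $9$ is $2u$, $4u$ and $16u$. Hence $fl(x\varepsilon+x)$ equals $1$, $3+4u$ and $9$ for these three values of $x$. The two subtractions are exact, so
$$g(1)=-\tfrac34u,\qquad g(3)=\tfrac74u,\qquad g(9)=-\tfrac{27}4u.$$
Since $g$ is odd, the computed block $(2,4)$ is
$$\Gamma=\frac u4K^2c^2\begin{pmatrix}7&-3\\27&-7\end{pmatrix},\qquad\text{with}\qquad p^\top\Gamma q=24uK^2c^2.$$

The blocks $(1,2)$ and $(4,5)$ are $(c+\lambda)Kc\,p^\top$ and $(c-\bar\lambda)Kc\,q$. Their cells are computed with relative error $O(u)$. By the inequality in Lemma 1, the diagonal cells of $t_k^2I+A^2$ are computed with relative error $O(u/\vartheta)$. All remaining cells are zero.

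*The elimination.* The stored coefficient matrix is upper triangular by cells. GEPP therefore combines only the two rows within each row of cells. Thus $P$ and $\hat L$ are diagonal by cells, and each cell of $\hat U$ is bounded by a constant times the norm of the corresponding stored cell. The pivots are nonzero, because each diagonal cell is relatively close to a multiple of a rotation. By (7), the elimination perturbs each cell by a relative amount $O(u)$.

Let $\mathcal B$ denote $t^2I+T^2$ with $\Gamma$ placed in block $(2,4)$, where $t=t_k$. We have shown that the computed column exactly solves a system whose cells differ from those of $\mathcal B$ by relative amounts $O(u/\vartheta)$ in norm. In particular, zero cells remain zero.

*The solution.* Put $\beta=t^2+\lambda^2$. Back substitution with $\mathcal B$ gives
$$y_5=-\frac{\bar\lambda}{\bar\beta},\qquad y_4=Kc\,q\,\frac{1-(c-\bar\lambda)y_5}{t^2+c^2}=Kc\,q\,\frac{t^2+c\bar\lambda}{\bar\beta\,(t^2+c^2)},\qquad y_3=0,$$
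$$y_2=-\frac{\Gamma y_4}{t^2+c^2},\qquad y_1=-\frac{(c+\lambda)Kc\,p^\top y_2}\beta=\frac{24uK^4c^4(c+\lambda)(t^2+c\bar\lambda)}{(t^2+c^2)^2|\beta|^2}.$$

A nonzero cell of $\mathcal B$ is a multiple of a rotation. Applying a perturbed cell, or its inverse, therefore adds a relative error $O(u/\vartheta)$. It remains to check that the three additions do not amplify these errors by more than a constant.

- In $y_4$, we have $|t^2+c\bar\lambda|\ge(t^2+c|\lambda|)/\sqrt2\ge|\beta|/\sqrt2$. Hence $|1-(c-\bar\lambda)y_5|\ge1/\sqrt2$, and the sum of the moduli of the two terms is at most four times the modulus of their sum.
- In $\Gamma y_4$, the terms are a common factor times $7+9$ and $27+21$.
- In $p^\top y_2$, the terms are a common factor times $3\cdot16+48$.

It follows that $|\hat y_1-y_1|=O(u/\vartheta)|y_1|$ at every node.

*The sum.* The argument of $t^2+c\bar\lambda$ lies in $[-\pi/2,0]$ for all $t$. Hence
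$$\Bigl|\sum_kw_ky_1(t_k)\Bigr|\ge\frac1{\sqrt2}\sum_kw_k|y_1(t_k)|.$$
The errors in $\hat y_1$ and in the summation change the left side by at most $O(u/\vartheta+mu)\sum_kw_k|y_1(t_k)|$. For small $\epsilon_0$, the computed sum thus has modulus at least $\frac12\sum_kw_k|y_1(t_k)|$.

If $|t-1|\le\vartheta$, then $t\le2\le c$, $|\beta|\le5\vartheta$, $|c+\lambda|\ge c$ and $|t^2+c\bar\lambda|\ge c$. Therefore $|y_1(t)|\ge0.24\,uK^4c^2/\vartheta^2$. By the hypothesis on the weights, the computed sum has modulus at least $0.12\,uK^4c^2/\vartheta$.

In exact arithmetic $\Gamma=0$, and so $y_1=0$ for every $t$. The corresponding entries of $r(A)$ and $\operatorname{sign}(A)$ are therefore zero, which proves both bounds. ∎

The theorem does not require (10), but these matrices satisfy it when $uK^3c^2/\vartheta$ is small enough. Consequently, none of the three exponents in the first term of (17) can be lowered in a bound valid for all precisions.

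## 4. The partial fraction variant

The error in Theorem 2 comes from forming $A^2$. Following the suggestion in [4], we avoid this step by using $Y_k=\operatorname{Re}R_k$.

One modification is needed. For large $t$, the normwise error bound for a computed inverse of $A+\mathrm itI$ decays only like $1/t$, which is not integrable. At large nodes we therefore use the identity $\operatorname{Im}(R_kA)=-t_kY_k$ instead. Fix a number $a$ with $\|A\|_2\le a\le2\|A\|_F$, and proceed as follows.

- If $t_k\le a$, put $G_k=I$, solve $(A+\mathrm it_kI)Z_k=G_k$, and add $w_k\operatorname{Re}Z_k$ to the sum.
- If $t_k>a$, put $G_k=A$, solve $(A+\mathrm it_kI)Z_k=G_k$, and add $-(w_k/t_k)\operatorname{Im}Z_k$ to the sum.

The exact result is again $r(A)$. The cost is one complex solve per node, and the nodes remain independent. The bound (5) holds with $\hat Y_k$ defined as $\operatorname{Re}\hat Z_k$ or $-\operatorname{Im}\hat Z_k/t_k$.

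### 4.1 Evaluation of the error

Let $d=\min_{t\in\mathbb R}\sigma_{\min}(A+\mathrm itI)$. This is the 2-norm distance from $A$ to the complex matrices with a purely imaginary eigenvalue. We assume that, for all $k$,
$$\|(A+\mathrm it_kI)\hat Z_k-G_k\|_F\le\eta(a+t_k)\|\hat Z_k\|_F,\qquad6\eta a\le d.\tag{18}$$
The rounding of $t_k$ contributes $u$ to $\eta$. For complex GEPP, the argument of Section 3.2 gives $\eta=O(n^3\hat\rho_nu)$; see [13, §3.6] for complex arithmetic.

We claim that $(a+t_k)\|R_k\|_2\le3a/d$. For $t_k\le2a$, this follows from $\|R_k\|_2\le1/d$. For $t_k>2a$, we have $(a+t_k)\|R_k\|_2\le(t_k+a)/(t_k-a)\le3$, and $d\le a$. Hence (8) applies, and
$$\|\hat Z_k-Z_k\|_F\le2\eta(a+t_k)\|G_k\|_2\|R_k\|_F^2.$$
If $t_k\le a$, then $(a+t_k)\|G_k\|_2\le2a$. If $t_k>a$, then $(a+t_k)\|G_k\|_2/t_k\le2a$. In both cases, $\|\hat Y_k-Y_k\|_F\le4\eta a\|R_k\|_F^2$. Together with (5) and (16), this gives
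$$\|E\|_F\le\omega\,a\,\Omega_h,\qquad\omega=4(1+\gamma_m)\eta+\gamma_m.\tag{19}$$

### 4.2 Total roundoff error and conditioning

Let $L_A$ be the Fréchet derivative of the sign function at $A$, and let $\|L_A\|$ be its norm induced by the Frobenius norm. The relative condition number is
$$\operatorname{cond}(A)=\frac{\|L_A\|\,\|A\|_F}{\|\operatorname{sign}(A)\|_F}.$$
Recall that $A$ is *Hamiltonian* if $JA=-A^\top J$, where $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$.

**Theorem 3.** *Assume (18). The roundoff error of the partial fraction variant satisfies the following bounds.*

*(a) For every $A$, $\ \|E\|_F\le2n\tau\omega\,\|A\|_F\,\Omega$.*

*(b) If $A$ is diagonalizable,*
$$\|E\|_F\le2\tau\omega\,\kappa^3\|\Lambda\|_F\,s_1\le2n^{3/2}\tau\omega\,\frac{\kappa^3\kappa_2(\Lambda)}\theta.$$

*(c) If $A$ is Hamiltonian, whether diagonalizable or not,*
$$\frac{\|E\|_F}{\|\operatorname{sign}(A)\|_F}\le2n^2\tau\omega\,\operatorname{cond}(A).$$

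*Proof.* Parts (a) and (b) follow from (19), (4), $a\le2\|A\|_F$ and $s_1\le n/(\theta\ell)$. For Hamiltonian $A$, Lemma 3 gives $\Omega\le n\|L_A\|$. Inserting this into (a) proves (c). ∎

Since $\omega=O(\eta+mu)$ for $mu\le1/2$, part (c) is a forward stability statement. It bounds the error for each matrix by the condition number of that same matrix. We make no such claim for general non-Hamiltonian $A$.

**Corollary 4.** *Let $A$ be the matrix of Section 3.6 and let $H=A\oplus(-A^\top)$. Then $H$ is Hamiltonian, with $\kappa\asymp K$, $\kappa_2(\Lambda)\asymp c$ and $\theta\asymp\vartheta$, and*
$$\|L_H\|\,\|H\|_F\asymp\frac{K^3c}\vartheta.$$
*Under the hypotheses of Theorem 2, the roundoff error of the original DE-based method on $H$ is at least a constant times $Kc\cdot u\|L_H\|\|H\|_F$.*

*Proof.* Direct multiplication gives $JH=-H^\top J$. The matrix $X\oplus\alpha X^{-\top}$ with $\alpha=\|X\|_2/\|X^{-1}\|_2$ diagonalizes $H$ and has condition number $\kappa_2(X)$. Also $\|H\|_F\asymp Kc$.

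By Lemma 3, it suffices to show that $\Omega\asymp K^2/\vartheta$ for $H$. Integrating $\|R(t)\|_F^2\le\kappa^2\sum_j|\lambda_j+\mathrm it|^{-2}$ gives $\Omega\le\kappa^2s_1=O(K^2/\vartheta)$.

For the lower bound, the $(1,2)$ entry of $(T+\mathrm itI)^{-1}$ is $-3Kc/\{(\lambda+\mathrm it)(c+\mathrm it)\}$. On the interval $|t+\operatorname{Im}\lambda|\le\vartheta$, its squared modulus is at least $9K^2/(4\vartheta^2)$. Hence $\Omega\ge9K^2/(2\pi\vartheta)$.

Finally, the original method performs the same operations on the leading block of $H$ as on $A$, so Theorem 2 applies. ∎

Thus the exponents in Theorem 3(b) are those of the problem itself. To first order, a perturbation of $H$ of relative size $u$ can already change its sign by an amount of order $u\kappa^3\kappa_2(\Lambda)/\theta$. The corollary also shows that the original method is not forward stable on Hamiltonian matrices.

## 5. Comparison with numerical results

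We report no new experiments. For random matrices with real eigenvalues, [4] measured log–log slopes of the error equal to $3.886$ against $\kappa_2(X)$ and $1.957$ against $\kappa_2(\Lambda)$. The bound (2) has the exponents 4 and 3. Theorems 1 and 2 show that the true worst-case exponents are 4 and 2, in agreement with both measurements.

The slope measured against $n$ was $0.540$. In (15), the only explicit dependence on the dimension is the factor $\sqrt n$. The rest enters through $\xi$ and $\eta$, which can be evaluated a posteriori. Our a priori bounds on these two quantities are the standard ones, and we do not claim that our powers of $n$ are sharp.

## 6. Conclusion

For fixed $n$, and under the stated assumptions on the solves, the precision and the rule, the worst-case roundoff error of the DE-based method has order $u\kappa^4\kappa_2(\Lambda)^2/\theta$, apart from the summation error. The partial fraction variant removes a factor $\kappa\,\kappa_2(\Lambda)$, reaches the worst-case sensitivity of the problem, and is forward stable on Hamiltonian matrices. The optimal dependence on $n$ remains open. So does the question of whether a correction step can make the variant forward stable for general matrices.

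## Appendix A

**Lemma 1.** *Let $\lambda\in\mathbb C$ with $\mu=\operatorname{Re}\lambda\ne0$. Then*
$$\sum_k\frac{w_k}2\Bigl(\frac1{|\lambda+\mathrm it_k|^2}+\frac1{|\lambda-\mathrm it_k|^2}\Bigr)=\sum_kw_k\frac{t_k^2+|\lambda|^2}{|t_k^2+\lambda^2|^2}=\frac{\operatorname{Re}r(\lambda)}\mu.$$
*For $\lambda=\lambda_j$, this is at most $\tau/|\mu_j|$. Moreover, for all real $t$,*
$$|t^2+\lambda^2|\ge\frac{|\mu|}{|\lambda|}(t^2+|\lambda|^2).$$

*Proof.* The first equality follows from $|\lambda+\mathrm it|^2+|\lambda-\mathrm it|^2=2(t^2+|\lambda|^2)$. Next,
$$\operatorname{Re}\frac\lambda{t^2+\lambda^2}=\frac{\operatorname{Re}(\lambda t^2+\bar\lambda|\lambda|^2)}{|t^2+\lambda^2|^2}=\mu\,\frac{t^2+|\lambda|^2}{|t^2+\lambda^2|^2}.$$
Summing over the nodes gives the second equality. The left side has absolute value at most $|\lambda|/|t^2+\lambda^2|$, which gives the last inequality. ∎

**Lemma 2.** *The inequalities (4) hold.*

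*Proof.* We have $\|R_k\|_F^2=\frac12(\|R(t_k)\|_F^2+\|R(-t_k)\|_F^2)$. If $A$ is diagonalizable, then $\|R(t)\|_F^2\le\kappa^2\sum_j|\lambda_j+\mathrm it|^{-2}$, and Lemma 1 gives $\Omega_h\le\tau\kappa^2s_1$.

For general $A$, we use the classical Takenaka–Malmquist functions (see [14]). Put $\zeta_j=|\mu_j|+\mathrm i\nu_j$ and
$$f_j(z)=\frac{\sqrt{|\mu_j|}}{z+\zeta_j}\prod_{l<j}\frac{z-\bar\zeta_l}{z+\zeta_l},\qquad j=1,\dots,n.$$
On the imaginary axis, each factor of the product has modulus one. Hence $|f_j(\mathrm it)|^2=|\mu_j|/|\lambda_j+\mathrm it|^2$, and $f_j$ has norm one for the inner product $\frac1\pi\int_{\mathbb R}f(\mathrm it)\overline{g(\mathrm it)}\,dt$.

For $j>l$, the product $f_j\overline{f_l}$ agrees on the axis with a constant multiple of
$$\frac1{(z+\zeta_j)(z+\zeta_l)}\prod_{l<v<j}\frac{z-\bar\zeta_v}{z+\zeta_v}.$$
This function has no pole in the closed right half-plane and is $O(|z|^{-2})$, so its integral vanishes. The $f_j$ therefore form an orthonormal basis of the $n$-dimensional space
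$$V=\Bigl\{P(z)\Big/\prod_j(z+\zeta_j):\ \deg P<n\Bigr\}.$$
By the Cauchy–Schwarz inequality, $|f(\mathrm it)|^2\le\|f\|^2\sum_j|f_j(\mathrm it)|^2$ for all $f\in V$.

By Cramer's rule, each entry of $(A+zI)^{-1}$ has the form $P(z)/\prod_j(z+\lambda_j)$ with $\deg P<n$. On the imaginary axis, it has the same modulus as the element of $V$ with the same numerator. Summing over the entries gives
$$\|R(t)\|_F^2\le\Omega\sum_j\frac{|\mu_j|}{|\lambda_j+\mathrm it|^2}.$$
Lemma 1 now yields $\Omega_h\le\Omega\sum_j|\operatorname{Re}r(\lambda_j)|\le n\tau\Omega$. ∎

**Lemma 3.** *For every $A$, $\|L_A\|\le\Omega$. If $A$ is Hamiltonian, then also $\|L_A\|\ge\Omega/n$.*

*Proof.* By (1), $\operatorname{sign}(A)=\frac1\pi\int_0^\infty(R(t)+R(-t))\,dt$. The resolvent identity and dominated convergence give the standard formula
$$L_A(G)=-\frac1\pi\int_{-\infty}^\infty R(t)\,G\,R(t)\,dt.$$
The upper bound follows from $\|RGR\|_F\le\|R\|_F^2\|G\|_F$.

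If $A$ is Hamiltonian, then $J(A+\mathrm itI)=-(A+\mathrm itI)^*J$, and so $JR(t)=-R(t)^*J$. Taking $G=J$, we obtain
$$L_A(J)=WJ,\qquad W=\frac1\pi\int_{-\infty}^\infty R(t)R(t)^*\,dt.$$
Since $\operatorname{tr}W=\Omega$ and $J$ is orthogonal, $\|L_A(J)\|_F=\|W\|_F\ge\Omega/\sqrt n$. Dividing by $\|J\|_F=\sqrt n$ proves the lower bound. ∎
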